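# A short convergence proof for the multi-block alternating direction method on average consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-block alternating direction method (ADM) with parallel splitting lets the agents of a connected undirected network average their measurements through local exchanges. Ling, Tao, Yin and Yuan proved that its state transition matrix has 1 as a simple eigenvalue. They also proved that the other eigenvalues lie in the open unit disk in two parameter regimes, and that the iterates then converge to the average at a rate governed by those eigenvalues. This article derives all these results from one matrix identity. The identity reduces the location of the eigenvalues to a scalar quadratic equation with nonnegative coefficients, so both regimes are settled together without entrywise estimates. It also shows that, for positive parameters, the other eigenvalues lie in the open unit disk if and only if one explicit symmetric matrix is positive definite. The proof is self-contained apart from textbook linear algebra.

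## 1 Introduction

In a network without a fusion center, agents must reach a common decision by talking to their neighbors. A standard model for this task is *decentralized consensus optimization*, in which $L$ agents solve

$$\min_x\ \sum_{i=1}^L f_i(x), \tag{1}$$

and the convex function $f_i$ is private to agent $i$. The choice $f_i(x)=\frac12\|x-b_i\|_2^2$ gives the *average consensus* problem, whose solution is the mean of the measurements $b_i$.

Ling, Tao, Yin and Yuan [1] proposed solving (1) by a multi-block ADM with parallel splitting, called MB-ADM. Their main theoretical result, Propositions 1 and 2 of [1], describes its convergence on average consensus over a connected undirected graph. This article gives a simpler proof of that result.

### Related study

Three lines of analysis are closest to ours.

i) *Entrywise estimates.* The proof in [1] follows the state transition approach of Erseghe et al. [2]. It rules out a generalized eigenvector at 1 by examining a coordinate of largest real part. It then bounds the other eigenvalues through a coordinate of largest modulus, propagates the case of equality through the graph, and uses a separate chain of inequalities for each parameter regime.

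ii) *Analyses of the two-block ADM.* Shi et al. [3] prove linear convergence for smooth strongly convex objectives. Iutzeler et al. [4] obtain the asymptotic rate, under a local second-order condition, by a spectral argument involving orthogonal projections. For MB-ADM these results concern only the parameter choice that reproduces the two-block method.

iii) *Lyapunov inequalities.* He, Ma and Yuan [5] found the optimal proximal parameter for the proximal augmented Lagrangian method. Z. Li and Yan [6] and Y. Li and Yan [7] obtained the corresponding stepsize range for the decentralized algorithm EXTRA [8], together with linear convergence under strong convexity assumptions. These works allow nonquadratic objectives. The proofs in [6,7] use auxiliary parameters and inequalities in several weighted norms.

The tools used here are classical. Our identity is the characteristic polynomial version of the canonical form in Samarskii's stability theory of three-level difference schemes [9]. The substitution $w=(\rho+1)/(\rho-1)$ is the bilinear transformation of control theory. Pairing a Hermitian quadratic matrix polynomial with an eigenvector is standard for damped vibrations [10], and similar scalar reductions are used for inexact Uzawa methods [11]. We carry out the required computations in full and invoke no theorem from these sources.

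### Our contribution

We show that one way of grouping the characteristic matrix polynomial of MB-ADM, identity (6) below, yields the whole analysis on average consensus. Evaluation at $\rho=1$ identifies the fixed vectors. Taking one real part locates all other eigenvalues. These steps replace both extremal coordinate arguments, the equality analysis and the two chains of inequalities in [1, equations (17)–(27)].

Evaluation at $\rho=-1$ shows that the resulting parameter condition is also necessary. We do not claim the threshold as a discovery, since on regular graphs it coincides with the EXTRA threshold of [6,7] (see Section 4). The contribution is the short proof.

### Paper organization

Section 2 fixes the notation and recalls the algorithm. Section 3 states the two propositions, derives the rate, and makes the connection with the two-block ADM. Section 4 gives examples and Section 5 concludes. The remaining proofs are in Appendix 1.

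## 2 Problem formulation and the multi-block ADM

### Problem formulation

Throughout, the network is a connected undirected simple graph on $L\ge2$ agents, with edge set $\mathcal E$ and adjacency matrix $A$. Agent $i$ has neighbor set $\mathcal N_i$, and $D=\operatorname{diag}(|\mathcal N_1|,\dots,|\mathcal N_L|)$. We write $\mathbf 1$ for the all-ones vector of length $L$, and $\succ0$ and $\succeq0$ for positive definiteness and semidefiniteness. For every $v\in\mathbb C^L$,

$$v^*(D\pm A)v=\sum_{\{i,j\}\in\mathcal E}|v_i\pm v_j|^2. \tag{2}$$

Hence $D\pm A\succeq0$, and connectedness gives $\ker(D-A)=\operatorname{span}\{\mathbf 1\}$.

We take $f_i(y)=\frac12(y-b_i)^2$ with scalar $b_i$. This also covers vector measurements, because the algorithm treats their coordinates independently. Agent $i$ holds an estimate $x^{(i)}$, and we put $x=[x^{(1)},\dots,x^{(L)}]^T$ and $b=[b_1,\dots,b_L]^T$.

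### The multi-block ADM

MB-ADM [1] has two parameters $\mu,\beta>0$. It starts from $x^{(i)}(0)=\lambda_i(0)=0$, and for $t=0,1,\dots$ every agent performs three steps.

**Step 1:** $\displaystyle q_i(t+1)=\lambda_i(t)+\beta\sum_{j\in\mathcal N_i}\big(x^{(i)}(t)-x^{(j)}(t)\big)$.

**Step 2:** $\displaystyle x^{(i)}(t+1)=\arg\min_y\ f_i(y)+2q_i(t+1)\,y+\mu|\mathcal N_i|\big(y-x^{(i)}(t)\big)^2$.

**Step 3:** $\displaystyle \lambda_i(t+1)=\lambda_i(t)+\beta\sum_{j\in\mathcal N_i}\big(x^{(i)}(t+1)-x^{(j)}(t+1)\big)$.

The analysis uses three real symmetric matrices:

$$P=2\mu D,\qquad K=2\beta(D-A),\qquad H=2I+4P-3K. \tag{3}$$

## 3 Convergence rate analysis

### Convergence rate of MB-ADM

Let $s_M(t)=[x(t)^T,x(t-1)^T]^T$ for $t\ge1$. Eliminating the multipliers (see Appendix 1) gives $s_M(t+1)=\Phi_Ms_M(t)$, where

$$\Phi_M=\begin{pmatrix}\Gamma_M&\Omega_M\\ I&0\end{pmatrix},\qquad
\begin{aligned}\Gamma_M&=(I+P)^{-1}(I+2P-2K),\\ \Omega_M&=(I+P)^{-1}(K-P),\end{aligned}\qquad
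s_M(1)=\begin{pmatrix}(I+P)^{-1}b\\0\end{pmatrix}. \tag{4}$$

This is the state transition equation of [1]. The lower block row of $\Phi_M$ forces an eigenvector with eigenvalue $\rho$ to have the form $[\rho v^T,v^T]^T$ with $v\ne0$. The upper block row is then equivalent to

$$Q(\rho)v=0,\qquad Q(\rho):=\rho^2(I+P)-\rho(I+2P-2K)+(P-K). \tag{5}$$

The proofs rest on the identity

$$\boxed{\,4Q(\rho)=(\rho+1)^2K+2(\rho^2-1)(I+K)+(\rho-1)^2H.\,} \tag{6}$$

Indeed, the coefficients of $\rho^2$, $\rho$ and $1$ on the right are, respectively,

$$2I+3K+H=4(I+P),\qquad 2K-2H=-4(I+2P-2K),\qquad H-K-2I=4(P-K).$$

In particular, $Q(1)=K$ and $Q(-1)=H$.

**Proposition 1 (limit and rate on average consensus).** *For a connected undirected graph and any $\mu,\beta>0$, the system (4) has the following properties.*

**Property 1.** *The number $1$ is an algebraically simple eigenvalue of $\Phi_M$. Left and right eigenvectors satisfying $lr=1$ are*

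$$l=\big[\mathbf 1^T(I+P),\ -\mathbf 1^TP\big],\qquad r=\tfrac1L\big[\mathbf 1^T,\ \mathbf 1^T\big]^T.$$

**Property 2.** *Let $\rho_M$ be the largest modulus of the other eigenvalues, and let $\kappa_M$ be the largest size of a Jordan block of $\Phi_M$. If $\rho_M<1$, then $s_M(t)$ converges to*

$$s_M(\infty)=rl\,s_M(1)=\Big(\frac1L\sum_{i=1}^Lb_i\Big)[1,\dots,1]^T.$$

*Moreover, there is a constant $C$, independent of $t$ and $b$, such that*

$$\|s_M(t+1)-s_M(\infty)\|_2\le C\,t^{\kappa_M-1}\rho_M^t\,\|b\|_2\qquad(t\ge2L). \tag{7}$$

Appendix 1 contains the proof of Property 1. To deduce Property 2, note that $\operatorname{span}\{r\}$ and $\ker l$ are complementary invariant subspaces of $\Phi_M$, and that $rl$ projects onto the first along the second. Let the columns of $S$ be $r$ followed by a Jordan basis of $\ker l$. Then

$$\Phi_M^t-rl=S\begin{pmatrix}0&0\\0&J^t\end{pmatrix}S^{-1}, \tag{8}$$

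where the Jordan matrix $J$ carries the eigenvalues other than 1. For $t\ge2L$, every nonzero entry of $J^t$ has the form $\binom tj\rho^{t-j}$ with $0\le j<\kappa_M$ and $0<|\rho|\le\rho_M$. Each is bounded in modulus by a constant times $t^{\kappa_M-1}\rho_M^t$. Applying (8) to $s_M(1)$ and using $l\,s_M(1)=\mathbf 1^Tb$ proves Property 2. $\square$

**Remark 1.** In [1] the rate is written with the symbol $\sim$ and described as a bound, which is what (7) expresses. A matching lower bound cannot hold for every $b$, as $b=0$ shows. However, (8) also gives the exact worst-case order.

Suppose $0<\rho_M<1$, and let $\nu\le\kappa_M$ be the largest size of a Jordan block whose eigenvalue has modulus $\rho_M$. By (8), the norm of $E_t=\Phi_M^t-rl$ has exact order $t^{\nu-1}\rho_M^t$. Put $B=[I,\ 0]^T$. The matrix $[B,\ \Phi_MB]$ is triangular with unit diagonal, and

$$E_t\,[B,\ \Phi_MB]=[E_tB,\ \Phi_ME_tB].$$

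Thus $\|E_tB\|_2$ and $\|E_t\|_2$ have the same order. The error equals $E_tB(I+P)^{-1}b$, so its largest norm over $\|b\|_2\le1$ has exact order $t^{\nu-1}\rho_M^t$.

It remains to decide when the hypothesis of Property 2 holds.

**Proposition 2 (admissible parameters).** *In the setting of Proposition 1, $\rho_M<1$ if and only if $H\succ0$. A sufficient condition is*

$$(6\beta-4\mu)\,|\mathcal N_j|<1\qquad\text{for all } j. \tag{9}$$

*In particular, $\rho_M<1$ in each of the following cases.*

*Case 1: $\mu=2\beta>0$.*

*Case 2: $\mu=\beta>0$ and $\dfrac{2\mu|\mathcal N_j|}{1+2\mu|\mathcal N_j|}<\dfrac12$ for all $j$.*

**Remark 2.** The proof is in Appendix 1. Case 2 is exactly Case 2 of [1, Proposition 2]. Case 1 is Case 1 of that proposition with its degree restrictions removed. For the tuning rule $\beta=\tau\mu$ suggested in [1], condition (9) shows that any $0<\tau\le\frac23$ gives convergence on average consensus for every $\mu>0$ and every connected undirected graph.

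### Connection between MB-ADM and TB-ADM

For completeness we verify the observation of [1] that Case 1 is the two-block method, TB-ADM. That method has a parameter $c>0$, starts from $x^{(i)}(0)=\alpha_i(0)=0$, and iterates

$$\begin{aligned}
x^{(i)}(t+1)&=\arg\min_y\ f_i(y)+\alpha_i(t)\,y+c\sum_{j\in\mathcal N_i}\Big(y-\tfrac12\big(x^{(i)}(t)+x^{(j)}(t)\big)\Big)^2,\\
\alpha_i(t+1)&=\alpha_i(t)+c\sum_{j\in\mathcal N_i}\big(x^{(i)}(t+1)-x^{(j)}(t+1)\big).
\end{aligned}$$

Up to a term independent of $y$, each square equals $(y-x^{(i)}(t))^2+y\,(x^{(i)}(t)-x^{(j)}(t))$. With $c=\mu=2\beta$ and $\alpha_i=2\lambda_i$, these updates therefore become Steps 1–3. Hence the conclusions of Proposition 1 hold for TB-ADM on average consensus for every $c>0$.

## 4 Examples

### Regular networks

Suppose every agent has degree $d$, and put $a=(1+2\mu d)^{-1}$ and $W=I-2aK$. Then (4) reads

$$x(t+1)=(I+W)x(t)-\tfrac12(I+W)x(t-1)-a\big(x(t)-x(t-1)\big).$$

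This is the EXTRA recursion [8] for average consensus with stepsize $a$. Since $2aH=(5-4a)I+3W$, the condition $H\succ0$ becomes $a<\frac14\big(5+3\lambda_{\min}(W)\big)$. This is the threshold of [6,7] for gradients with Lipschitz constant 1.

### Regular bipartite networks

Suppose the graph is also bipartite. Let $u$ equal $1$ on one side and $-1$ on the other. Then $Ku=4\beta d\,u$, so

$$Hu=2\big(1-(6\beta-4\mu)d\big)u.$$

On these graphs (9) is therefore necessary for $\rho_M<1$. In particular, the constant $\frac12$ in Case 2 cannot be increased without further information about the graph.

## 5 Conclusion

For average consensus on a connected undirected graph, the convergence analysis of MB-ADM follows from identity (6). The scaled Laplacian $K=Q(1)$ determines the fixed vectors, and $H=Q(-1)$ determines whether all other modes decay. The argument relies on quadratic objectives and symmetric links. Like the two propositions of [1], it makes no assertion about general convex objectives or directed networks.

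## Appendix 1

### State transition equation of MB-ADM

Write $\lambda=[\lambda_1,\dots,\lambda_L]^T$. Inserting Step 1 into the optimality condition of Step 2 gives

$$(I+P)x(t+1)=b+(P-K)x(t)-2\lambda(t).$$

At $t=0$ this yields $x(1)=(I+P)^{-1}b$. For $t\ge1$, subtract the same equation at time $t-1$ and use $2\lambda(t)-2\lambda(t-1)=Kx(t)$ from Step 3. The result is

$$(I+P)x(t+1)=(I+2P-2K)x(t)+(K-P)x(t-1),$$

which is (4).

### Proof of Property 1 in Proposition 1

Since $Q(1)=K$ has kernel $\operatorname{span}\{\mathbf 1\}$, the fixed vectors of $\Phi_M$ are exactly the multiples of $r$. We have $lr=1$, and $\mathbf 1^TK=0$ gives

$$l\Phi_M=\big[\mathbf 1^T(I+P-2K),\ \mathbf 1^T(K-P)\big]=l.$$

Thus $\ker l$ is an invariant complement of $\operatorname{span}\{r\}$ and contains no nonzero fixed vector. Hence the eigenvalue 1 is algebraically simple. $\square$

### Proof of Proposition 2

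*Sufficiency.* Suppose $H\succ0$. Let $\rho\ne1$ be an eigenvalue of $\Phi_M$, and choose a unit vector $v\in\mathbb C^L$ with $Q(\rho)v=0$. Put

$$k=v^*Kv\ge0,\qquad h=v^*Hv>0,\qquad w=\frac{\rho+1}{\rho-1}.$$

By (6), dividing $4v^*Q(\rho)v=0$ by $(\rho-1)^2$ gives

$$kw^2+2(1+k)w+h=0.$$

Here $w\ne0$ because $h>0$. Dividing by $w$ and taking real parts gives

$$\Big(k+\frac h{|w|^2}\Big)\operatorname{Re}w=-2(1+k)<0.$$

Since $\operatorname{Re}w=(|\rho|^2-1)/|\rho-1|^2$, it follows that $|\rho|<1$.

*The degree condition and the two cases.* By (3),

$$H=2\big(I-(6\beta-4\mu)D\big)+6\beta(D+A).$$

The last term is positive semidefinite by (2), so (9) implies $H\succ0$. In Case 1 the left side of (9) is negative. In Case 2 it equals $2\mu|\mathcal N_j|$, which the hypothesis makes smaller than 1. This completes the proof of everything asserted in [1, Proposition 2].

*Necessity.* For real $\rho$ the matrix $Q(\rho)$ is symmetric. It is positive definite for all sufficiently negative $\rho$, since $Q(\rho)/\rho^2\to I+P$. If $H=Q(-1)$ is not positive definite, continuity of the smallest eigenvalue makes $Q(\rho)$ singular at some $\rho\le-1$. By (5), this $\rho$ is an eigenvalue of $\Phi_M$, so $\rho_M\ge1$. $\square$
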